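# IMPROVED BIT COMPLEXITY BOUNDS FOR MINIMUM COST FLOW AND LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum cost flow problem can now be solved in nearly linear time when its data are polynomially bounded integers. When capacities and costs both have $b$ bits, the fast algorithms take time quadratic in $b$. The known polynomial bounds for linear programming are also at least quadratic in $b$. In this paper the second factor of $b$ is removed from both problems. First, a minimum cost flow problem with $m$ arcs and $b$-bit integer data is reduced deterministically to $O(b\log m)$ problems with $O(m\log m)$ arcs and polynomially bounded data. With known algorithms for the latter, an exact solution takes $\tilde O(mb)$ expected time, or $m^{1+o(1)}b\log^{O(1)}b$ deterministic time, in a model that charges for every word of a long number. The first bound is within polylogarithmic factors of the time needed to read $m$ numbers of $b$ bits. Second, a linear program with at most $n$ variables, at most $n$ constraints, and $b$-bit integer coefficients is solved exactly in $\tilde O(n^4b)$ deterministic time in the same model. Both results come from following the central path recursively, with a working precision proportional to the length of the piece being followed.

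**Key words.** minimum cost flow, linear programming, bit complexity, central path, scaling

**AMS subject classifications.** 68Q25, 90C05, 90C35, 90C51

## 1. Introduction.

We study how the time to solve a network flow problem or a linear program depends on the length of its numbers. Let $G=(V,E)$ be a directed graph with $n$ vertices and $m\ge n$ arcs. Each arc $a$ has an integer *capacity* $u_a$ with $1\le u_a\le U$ and an integer *cost* $c_a$ with $|c_a|\le C$. Each vertex $v$ has an integer *demand* $d_v$ with $|d_v|\le U$, and the demands sum to zero. A *flow* assigns to each arc a value $f_a\in[0,u_a]$ so that the net flow into each vertex equals its demand. The *minimum cost flow problem* is to find a flow that minimizes $\sum_a c_af_a$, or to report that no flow exists. We assume $U,C\ge2$ and put $b=\lceil\log(mUC)\rceil$. The symbol $\log$ denotes the binary logarithm.

Our machine is a random access machine whose words have $\Theta(\log(mb))$ bits, enough to address the input. Longer numbers occupy several words and are charged accordingly. The notation $\tilde O$ hides factors polylogarithmic in the dimensions and in $b$. An arithmetic operation on $k$-bit numbers takes $\tilde O(k)$ time, so our bounds also count bit operations.

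This is essentially the semilogarithmic model of Ahuja, Orlin, and Tarjan [1, § 6]. They showed that long capacities slow their maximum flow algorithms only by an additive term, equal to the time for reading the input. They closed by asking whether their ideas extend to minimum cost flows. We take up the part of that question that concerns long numbers.

Call a flow problem *short* if its data are integers of magnitude $m^{O(1)}$. Chen et al. [5] solved short problems in $m^{1+o(1)}$ time, van den Brand et al. [4] made this bound deterministic, and Wice [22] recently obtained $m\log^{O(1)}m$ expected time. For long numbers the bound in [4], [5] is $m^{1+o(1)}\log U\log C$. The product arises because capacity scaling is nested inside cost scaling: one new digit of the costs can change every digit of the optimal flow. Orlin's strongly polynomial algorithm [17] avoids the product, but takes $\tilde O(m^2b)$ time. When both kinds of data are long, the best bounds known to us thus exceed the input length by a factor of about $\min\{b,m\}$. We obtain $\tilde O(mb)$ expected time.

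Linear programming shows the same effect. Suppose that there are at most $n$ variables and $n$ constraints, with $b$-bit integer coefficients. The customary size parameter $L$ is then $\tilde O(nb)$. Interior point methods take a number of iterations proportional to $L$ and use numbers of $O(L)$ bits. Karmarkar's bound is accordingly $\tilde O(n^{3.5}L^2)$ [13]. Fast matrix multiplication lowers this to about $n^{2.38}L^2$ [6], [9], which is $n^{4.38}b^2$ in the worst case. Algorithms for fixed dimension [14] are nearly linear in $b$ but are not polynomial in $n$. The operation counts of Tardos [20] and of Vavasis and Ye [21] are independent of the objective and the right-hand side, but depend on the matrix. We obtain $\tilde O(n^4b)$ time, which is the cost of solving one linear system by exact Gaussian elimination. We know of no earlier bound for general linear programs that is polynomial in $n$ and nearly linear in $b$.

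The main observation is that reducing the duality gap by a factor of $2^T$ along the central path depends on only about $T$ leading bits of each variable, counted from that variable's own scale. This permits a recursion like that of the Knuth–Schönhage algorithm for greatest common divisors [19], whose counterpart for lattice reduction is due to Novocin, Stehlé, and Villard [16]. Low-precision solvers have been used for exact linear programming through iterative refinement [10]. Grouping variables by scale along the central path goes back to [21], and arcs are contracted and deleted within an interior point method in [3].

In § 2 we recall two facts about the central path. In § 3 we describe the recursion in terms of three operations. In §§ 4 and 5 we implement these operations for networks, and in § 6 we derive the bounds for minimum cost flow. In § 7 we treat linear programming. Section 8 contains some remarks.

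## 2. The central path.

Let $W$ be a subspace of $\mathbb R^N$, and put $P=32N$. Products and quotients of vectors are componentwise, and $x\cdot s$ is the inner product. For a positive vector $x$, let
$$\|y\|_x=\max_i|y_i|/x_i,$$
and let $\operatorname{dist}_x$ denote distance in this norm.

A *pair* $(x,s)$ consists of two positive vectors. Pairs $(x,s)$ and $(x',s')$ are *equivalent* if $x'-x\in W$ and $s'-s\in W^\perp$. Equivalent pairs are interior primal and dual solutions of the same linear program. Orthogonality gives
$$x'\cdot s+x\cdot s'=x\cdot s+x'\cdot s', \tag{1}$$
and this identity does not require positivity.

The *imbalance* of a pair at $\mu>0$ is $\max_i|\log(x_is_i/\mu)|$. The pair is *balanced at $\mu$* if its imbalance is at most 1. A pair $(y,z)$ is *$\eta$-close* to $(x,s)$ if $\|y-x\|_x\le\eta$ and $\|z-s\|_s\le\eta$. For $\eta\le1/4$ their imbalances then differ by at most $4\eta$.

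The next two lemmas are standard; see, for example, [18], [21].

LEMMA 2.1. *Let $(x,s)$ and $(x',s')$ be equivalent pairs, balanced at $\mu$ and at $\mu'\le\mu$, respectively. Then every ratio $x'_i/x_i$ and $s'_i/s_i$ lies between $\mu'/(P\mu)$ and $P$.*

*Proof.* By (1), $x'_is_i\le4N\mu$. Since $x_is_i\ge\mu/2$, we have $x'_i/x_i\le8N$. Likewise $s'_i/s_i\le8N$. The product of these two ratios is at least $\mu'/(4\mu)$, which gives the lower bounds. □

Given a pair $(x,s)$ and $\nu>0$, define
$$\psi_i(t)=s_it/\nu-\ln t,\qquad \Psi(y)=\sum_i\psi_i(y_i),\qquad \phi(t)=t-1-\ln t.$$
Note that $\phi\ge0$.

LEMMA 2.2. *There is a pair $(x^\circ,s^\circ)$ equivalent to $(x,s)$ with $x^\circ_is^\circ_i=\nu$ for all $i$. Every positive $y\in x+W$ satisfies $\Psi(y)-\Psi(x^\circ)=\sum_i\phi(y_i/x^\circ_i)$.*

*Proof.* Each $\psi_i$ is bounded below and tends to infinity at $0$ and at $\infty$. Thus $\Psi$ has a minimizer $x^\circ$ among the positive vectors of $x+W$. Its gradient $s/\nu-1/x^\circ$ lies in $W^\perp$, so $s^\circ=\nu/x^\circ$ lies in $s+W^\perp$. The formula follows from $s\cdot(y-x^\circ)=s^\circ\cdot(y-x^\circ)$. □

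We call $(x^\circ,s^\circ)$ the *center* of $(x,s)$ at $\nu$.

## 3. The recursive algorithm.

We store numbers in floating point. A *$k$-bit number* is a $k$-bit integer times a power of two. All exponents that occur will be polynomially bounded in $N$ and $b$, and so occupy $O(1)$ words. The parameters $\mu$ and $T\ge 1$ are powers of two. Let
$$\varepsilon_T=4^{-T}P^{-7}.$$

The algorithm is built from three operations, which we implement later.

*Truncate*$(W,x,s,\varepsilon)$.

- Applicability: $(x,s)$ is balanced.
- Action: Return a pair $(\tilde x,\tilde s)$ of $O(\log(N/\varepsilon))$-bit numbers that is $\varepsilon$-close to $(x,s)$, and a subspace $\tilde W$ such that
$$\operatorname{dist}_x(w,W)\le\varepsilon\|w\|_x\ \ (w\in\tilde W),\qquad \operatorname{dist}_s(w,W^\perp)\le\varepsilon\|w\|_s\ \ (w\in\tilde W^\perp). \tag{2}$$

*Project*$(W,x,s,y,z)$.

- Applicability: $(x,s)$ is balanced.
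- Action: Evaluate $\Pi y$ and $\Pi'z$ to a requested accuracy. Here $\Pi$ and $\Pi'$ are linear projections onto $W$ and $W^\perp$. They may depend on $(x,s)$, and they must have operator norms at most $P-1$ with respect to $\|\cdot\|_x$ and $\|\cdot\|_s$, respectively.

*Halve*$(W,x,s,\mu)$.

- Applicability: $(W,x,s)$ was returned by *truncate* with $\varepsilon=\varepsilon_1$, and $(x,s)$ is balanced at $\mu$.
- Action: Return a pair of $O(\log N)$-bit numbers that is $\varepsilon_1$-close to some pair equivalent to $(x,s)$ whose imbalance at $\mu/2$ is at most $1/16$.

The following procedure divides $\mu$ by $2^T$. It does so for a truncated problem, and then projects the resulting displacement back to the problem it was given.

*Advance*$(W,x,s,\mu,T,\eta)$.

- Applicability: The imbalance of $(x,s)$ at $\mu$ is at most $\frac12+\frac1{4T}$.
- Action: Let $\varepsilon=\varepsilon_T$.
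  1. Let $(\tilde W,\tilde x,\tilde s)=$ *truncate*$(W,x,s,\varepsilon)$.
  2. If $T=1$, let $(y,z)=$ *halve*$(\tilde W,\tilde x,\tilde s,\mu)$. Otherwise let
  $$(y^1,z^1)=\textit{advance}(\tilde W,\tilde x,\tilde s,\mu,T/2,\varepsilon),$$
  $$(y,z)=\textit{advance}(\tilde W,y^1,z^1,2^{-T/2}\mu,T/2,\varepsilon).$$
  3. Using *project*, return a pair of $O(\log(1/\eta))$-bit numbers that is $\eta$-close to
  $$x^*=x+\Pi(y-x),\qquad s^*=s+\Pi'(z-s).$$

We call $(x^*,s^*)$ the *exact result* of the call. The algorithm never needs to write it down.

LEMMA 3.1. *If a call of advance is applicable, then so is every operation that it invokes. Its exact result is a pair equivalent to $(x,s)$, with imbalance at most $\frac12-\frac1{4T}$ at $2^{-T}\mu$. Moreover,*
$$\frac{2^{-T}}{2P^2}\le\frac{y_i}{x_i},\ \frac{z_i}{s_i}\le2P^2\quad\text{for all } i. \tag{3}$$

*Proof.* We use induction on $T$. The imbalance of $(\tilde x,\tilde s)$ is at most $\frac12+\frac1{4T}+4\varepsilon\le\frac12+\frac1{2T}$. Thus *halve*, or the first recursive call, is applicable. If $T>1$, the imbalance of $(y^1,z^1)$ at $2^{-T/2}\mu$ is at most $\frac12+4\varepsilon$, so the second recursive call is applicable as well.

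Suppose $T>1$. Let $(\hat y^1,\hat z^1)$ and $(\hat y,\hat z)$ be the exact results of the two recursive calls. By Lemma 2.1, applied with $\tilde W$, all entries of $\hat y^1/\tilde x$ and $\hat y/y^1$ lie in $[2^{-T/2}/P,\,P]$. All entries of $\tilde x/x$, $y^1/\hat y^1$, and $y/\hat y$ lie in $[1-\varepsilon,1+\varepsilon]$. Multiplying gives (3) for $y$. The vector
$$w=(\hat y^1-\tilde x)+(\hat y-y^1)$$
belongs to $\tilde W$, and
$$y-x-w=(\tilde x-x)+(y^1-\hat y^1)+(y-\hat y).$$
Hence $\|y-x-w\|_x\le(1+2P+2P^2)\varepsilon\le3P^2\varepsilon$, and $\|w\|_x\le3P^2$.

If $T=1$, let $(\hat y,\hat z)$ be the equivalent pair promised by *halve*, and let $w=\hat y-\tilde x$. The same estimates hold.

In either case (2) gives $\operatorname{dist}_x(y-x,W)\le6P^2\varepsilon$. The map $I-\Pi$ vanishes on $W$ and has norm at most $P$. Since $y-x^*=(I-\Pi)(y-x)$, we obtain $\|x^*-y\|_x\le6P^3\varepsilon$. By (3),
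$$\|x^*-y\|_y\le12P^5\,2^T\varepsilon\le2^{-T}/64. \tag{4}$$
The same argument applies to $z$ and $s^*$.

It follows that $x^*$ and $s^*$ are positive. They are equivalent to $(x,s)$ by construction. Their imbalance exceeds that of $(\hat y,\hat z)$ by at most $4\varepsilon+2^{-T}/16\le1/(16T)$. The imbalance of $(\hat y,\hat z)$ is at most $1/16$ if $T=1$ and at most $\frac12-\frac1{2T}$ otherwise. The claimed bound follows in both cases. □

Define the *width* of a call to be $q=T+\log(N/\eta)$.

LEMMA 3.2. *Consider an applicable call with parameters $T$ and $\eta$ whose input numbers have length at most a constant times its width. The recursion performs $T$ halve operations, and the widths of all its calls sum to $O(T\log(NT)+\log(1/\eta))$. A call of width $q$ handles $O(q)$-bit numbers. It applies project to vectors of norm $2^{O(q)}$ and needs accuracy $2^{-O(q)}$, measured in $\|\cdot\|_x$ and $\|\cdot\|_s$.*

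*Proof.* For $2^j<T$ there are $T/2^j$ calls with parameter $2^j$. Each has $\eta=\varepsilon_{2^{j+1}}$. Its width and the length of its inputs are therefore $O(2^j+\log N)$. Summing over $j$ proves the bound on widths. By (3), $\|y-x\|_x\le2P^2$. By (3) and (4), $x^*\ge2^{-T}x/(4P^2)$. It is therefore enough to evaluate $\Pi(y-x)$ within $\eta2^{-T}/(8P^2)$ and then round. The dual side is the same. □

## 4. Use of spanning forests.

In this section and the next, the coordinates are the $N$ arcs of a directed graph and $W$ is its space of circulations. Then $W^\perp$ is the space of *tensions*, the vectors with entry $\pi(v)-\pi(w)$ on each arc $(v,w)$ for some vertex potential $\pi$. The operation *truncate* merely rounds $x$ and $s$ and keeps $\tilde W=W$.

The difficulty in *project* is that the entries, although short, may have very different exponents, so that their exact sums are long. We avoid such sums by working in minors of the graph.

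LEMMA 4.1. *In a call of width $q$, project can be performed in $\tilde O(Nq)$ time.*

*Proof.* Let $F$ be a maximum spanning forest for the weights $\lfloor\log x_i\rfloor$. Define $\Pi y$ to be the circulation that agrees with $y$ outside $F$. For $i\in F$, the entry $(\Pi y)_i$ is a signed sum of the entries $y_k$ of those nonforest arcs whose fundamental cycles contain $i$. Each such arc has $x_k<2x_i$. Thus $\Pi$ is a projection onto $W$ of norm at most $2N$.

Suppose that $\|y\|_x\le2^p$ and that accuracy $2^{-p}$ is wanted, where $p=O(q)$. Let $Q=2p+\lceil\log N\rceil+2$, and put arc $i$ in *class* $\lfloor(\log x_i)/Q\rfloor$. If the forest arc $i$ is in class $j$, the arcs in classes $j-2$ and below contribute at most $N2^{p-Q}x_i\le2^{-p-2}x_i$ to its sum. We ignore them.

To obtain the other contributions, contract all classes above $j$ and delete all classes below $j-1$. Because $F$ is a maximum spanning forest, its remaining arcs form a spanning forest of this minor, and the fundamental cycles of the minor are the contracted fundamental cycles of $F$. Round the nonforest entries of the minor to multiples of $2^{(j-1)Q}$. This changes the sum for $i$ by at most $N2^{-Q}x_i$, and it leaves integers of $O(Q)$ bits in that unit. Removing leaves one at a time gives all forest entries of class $j$, with a number of additions linear in the size of the minor.

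Each arc belongs to at most two minors. We omit isolated vertices and build all the minors in $\tilde O(N)$ time, by sorting the arcs and using a disjoint-set structure. The total time is $\tilde O(Nq)$.

For $\Pi'$, take a minimum spanning forest for the weights $\lfloor\log s_i\rfloor$, and let $\Pi'z$ be the tension that agrees with $z$ on this forest. The entry of a nonforest arc $i$ is a signed sum over a forest path whose arcs have $s_k<2s_i$. Again the norm is at most $2N$. Define the classes by $s$. For class $j$, contract the classes $j-2$ and below and delete those above $j$. Round as before, compute potentials along the forest of the minor, and take differences. The error and time estimates are unchanged. □

## 5. Use of short flow problems.

We now implement *halve*. Let $(x,s)$ be its input, let $\nu=\mu/2$ and $\varepsilon=\varepsilon_1$, and let $(x^\circ,s^\circ)$ be the center at $\nu$. It suffices to find $y$ with $\|y-x^\circ\|_{x^\circ}\le\varepsilon/3$. A sufficiently accurate rounding $z$ of $\nu/y$ then makes $(y,z)$ $\varepsilon$-close to the center.

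We first show that an arc of the center is hardly affected by the values of arcs on distant scales. Let $R$ be the least power of two that is at least $2P^5/\varepsilon$, so that $R=N^{O(1)}$. Give arc $i$ the *level* $\lfloor\log_Rx_i\rfloor$. For each nonempty level $j$, form the minor $H_j$ by contracting levels $j+2$ and above and deleting levels $j-2$ and below. The restriction of $(x,s)$ to $H_j$ is balanced. Let $(\bar x,\bar s)$ be its center at $\nu$ with respect to the circulations of $H_j$.

LEMMA 5.1. *If arc $i$ has level $j$, then $|\bar x_i-x^\circ_i|\le\varepsilon x^\circ_i/8$.*

*Proof.* Extend $\bar x-x$ to a circulation $\delta$ of the whole graph that is zero on the deleted arcs. Extend $\bar s-s$ to a tension $\gamma$ that is zero on the contracted arcs. Then $g=\delta-(x^\circ-x)$ is a circulation and $h=\gamma-(s^\circ-s)$ is a tension. For an arc $k$ of $H_j$,
$$g_k=\bar x_k-x^\circ_k,\qquad h_k=\frac{\nu}{\bar x_k}-\frac{\nu}{x^\circ_k}=-\frac{\nu g_k}{\bar x_kx^\circ_k}. \tag{5}$$
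A deleted arc $k$ has $x_k<x_i/R$, so Lemma 2.1 gives $|g_k|\le Px_i/R$. A contracted arc $k$ has $s_k\le4\nu/x_k<4\nu/(Rx_i)$, so $|h_k|\le4P\nu/(Rx_i)$.

Decompose $g$ into flows on cycles, each of which traverses its arcs in the direction given by the sign of $g$. The cycles that contain a deleted arc carry at most $NPx_i/R$ in total. If $|g_i|$ exceeds this amount, some cycle through $i$ contains no deleted arc. The signed sum of $h$ around that cycle is zero, and by (5) every arc of $H_j$ on it contributes a negative term. Hence $|h_i|$ is at most the total contribution of the contracted arcs, which is at most $4NP\nu/(Rx_i)$. Since $\bar x_i,x^\circ_i\le Px_i$, equation (5) gives $|g_i|\le4NP^3x_i/R$.

This last bound therefore holds in all cases. As $x_i\le2Px^\circ_i$, it is at most $P^5x^\circ_i/(4R)\le\varepsilon x^\circ_i/8$. □

Within one minor, the entries of $x$ differ by a factor of at most $R^3$. We find the centers of the minors by successive piecewise linear approximation, in the spirit of Hochbaum and Shanthikumar [12].

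LEMMA 5.2. *The operation halve can be performed in $\tilde O(N)$ time plus the time to solve $O(\log N)$ minimum cost circulation problems, each with $O(N\log N)$ arcs and integer data of magnitude $N^{O(1)}$.*

*Proof.* Let $H$ be the disjoint union of the minors $H_j$. It has at most $3N$ arcs and is built as in § 4. In each minor, multiply $x$ by a power of two and divide $s$ by the same power, so that the entries of $x$ become integers in $[Z,ZR^3]$. Here $Z=N^{O(1)}$ is a sufficiently large power of two. The centers scale in the same way. We write $\bar x$ for their concatenation and define $\Psi$ on $H$.

Let $\zeta=(\varepsilon/16)^2$. We shall find a positive $y$, differing from $x$ by a circulation of $H$, with $\Psi(y)-\Psi(\bar x)\le\zeta$. Since $\phi(t)\ge(t-1)^2/4$ for $t\le2$ and $\phi(t)>1/4$ for $t>2$, Lemma 2.2 then gives $\|y-\bar x\|_{\bar x}\le\varepsilon/8$. By Lemma 5.1, reading each arc from the minor of its own level and undoing the scaling gives the required approximation to $x^\circ$.

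The circulation $\bar x-x$ can be rounded to an integer circulation by changing each entry by less than one. This gives an integer vector $y^\#$ with $\|y^\#-\bar x\|_{\bar x}\le2P/Z$. For large enough $Z$ it lies in the *box* $1\le y_i\le2Px_i$, and
$$\Psi(y^\#)-\Psi(\bar x)\le3N(2P/Z)^2\le\zeta/4.$$

Start with $y=x$ and repeat the following *round*. For each arc $i$ and each sign $\sigma=\pm1$, let $t_0=0$, and let $t_1,t_2,\ldots$ be those of $1,2,4,\ldots$ for which $y_i+\sigma t_k$ lies in the box. For each $k\ge1$ make a copy of the arc, reversed if $\sigma=-1$, with capacity $t_k-t_{k-1}$ and unit cost
$$\frac{\psi_i(y_i+\sigma t_k)-\psi_i(y_i+\sigma t_{k-1})}{t_k-t_{k-1}}.$$
Find an integer minimum cost circulation on the copies, and add its net flows to $y$. The new $y$ is an integer vector in the box.

Suppose that a circulation uses amounts $\alpha^+$ and $\alpha^-$ in the two directions of arc $i$. By convexity, its cost on that arc is at least
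$$\psi_i(y_i+\alpha^+)+\psi_i(y_i-\alpha^-)-2\psi_i(y_i)\ \ge\ \psi_i(y_i+\alpha^+-\alpha^-)-\psi_i(y_i).$$
Thus the change in $\Psi$ is at most the cost of the circulation.

Next consider the circulation $(y^\#-y)/2$. Suppose $y^\#_i-y_i=\sigma t$ with $t\ge1$, and let $t_k$ be the power of two with $t/2<t_k\le t$. Send $t/2$ units through the copies in direction $\sigma$, filling them in order. Slopes increase in this direction. Hence the average unit cost is at most the average slope over distance $t_k$, which is at most the average slope over distance $t$. This circulation therefore costs at most $(\Psi(y^\#)-\Psi(y))/2$.

The unit costs are $O(1)$ in magnitude and the total capacity is $N^{O(1)}$. We may thus compute the costs as multiples of a suitable $N^{-O(1)}$ while changing the cost of every circulation by at most $\zeta/16$. After scaling, the costs are integers of magnitude $N^{O(1)}$. Each round then gives
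$$\Psi(y_{\rm new})-\Psi(y^\#)\le\tfrac12\bigl(\Psi(y)-\Psi(y^\#)\bigr)+\zeta/8.$$
By Lemmas 2.1 and 2.2, the initial difference is at most $N^{O(1)}$. After $O(\log N)$ rounds it is at most $\zeta/2$, which suffices. □

## 6. Bounds for the minimum cost flow problem.

It remains to provide a balanced starting pair and to convert the final pair into an exact solution. Constructions of the following kind are customary in interior point methods for flows [3], [8], [22].

We form a network $G'$ without capacities. Replace each arc $a=(v,w)$ by a new vertex $p_a$ of demand $-u_a$, an arc $(p_a,w)$ of cost $c_a$, and an arc $(p_a,v)$ of cost zero. Add $u_a$ to the demand of $v$. The two new arcs carry $f_a$ and $u_a-f_a$. Add also a root $r$ of demand zero, with arcs $(r,v)$ and $(v,r)$ for every $v\in V$. Give these *root arcs* cost $C'$, the least power of two exceeding $nC$. The network $G'$ is connected and has $N=2m+2n$ arcs and at most $N$ vertices.

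If $G$ has a flow, then an optimal flow of $G'$ uses no root arc. Otherwise the difference of the two flows would contain a cycle along which we could save $2C'$ on root arcs while paying at most $nC$ elsewhere. It therefore suffices to solve $G'$.

Let $X$ be the least power of two that is at least $100(m+1)U$, and let $\mu=C'X$. Put flow $u_a/2$ on both arcs leaving $p_a$. Put flow $X$ on every root arc, and meet the remaining demand of each $v\in V$ by adding at most $(m+1)U$ to one of its two root arcs. Call this flow $x$. Let $s$ be the vector of reduced costs $c_{vw}+\pi(v)-\pi(w)$, where $\pi(p_a)=\lceil2\mu/u_a\rceil$ and $\pi$ is zero elsewhere. Then every product $x_is_i$ is within one percent of $\mu$, and all the numbers have $O(b)$ bits.

LEMMA 6.1. *Let $\rho=1/(100N^2)$. Let $(x^*,s^*)$ be equivalent to $(x,s)$ and balanced at some $\mu'\le\rho/(16N)$. Suppose we are given $O(b)$-bit vectors $x',s'$ whose entries are within $\rho$ of those of $x^*,s^*$. Then an optimal integer flow of $G'$ and optimal integer potentials can be found in $\tilde O(Nb)$ time plus the time for one short flow problem.*

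*Proof.* Let $B=\{i:x'_i>1/(4N)\}$. For $i\notin B$ we have $x^*_i<1/(2N)$. For $i\in B$ we have $x^*_i\ge1/(8N)$, and hence $s^*_i\le\rho$.

By the integrality theorem for flows, $x^*$ is a convex combination of integer flows obtained by rounding each of its entries up or down. Since $\sum_{i\notin B}x^*_i<1$, one of these flows is zero outside $B$. On an arc $i\in B$ its value lies between $\ell_i=\max\{0,\lfloor x'_i\rfloor-1\}$ and $\ell_i+3$. Subtracting $\ell$ leaves a feasible problem on $B$ with capacities 3 and demands of magnitude $O(N)$. Solving it gives an integer flow $f$ of $G'$ supported on $B$.

Choose a spanning tree, and compute potentials that give each tree arc $i$ the reduced cost $s'_i$. The reduced cost of every arc $i$ is then within $N\rho$ of $s^*_i$. By locating the largest gap among the fractional parts of the potentials, find a common shift that puts every potential at distance at least $1/(2N)$ from the integers. Apply the shift and round down. Each reduced cost changes by at most $1-1/N$ and becomes an integer. It exceeds $-1$ on every arc, and it is less than 1 on $B$. Thus the reduced costs are nonnegative and vanish on the support of $f$, which proves optimality. □

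THEOREM 6.2. *A minimum cost flow problem with integer data can be solved exactly in $\tilde O(mb)$ deterministic time plus the time to solve $O(b\log m)$ short problems, each with $O(m\log m)$ arcs.*

*Proof.* Apply *advance* to $(x,s)$, taking for $T$ the least power of two with $2^{-T}\mu\le\rho/(16N)$. Then $T=O(b)$. By Lemmas 3.1 and 2.1, the entries of the exact result are at most $2^{O(b)}$. A choice of $\eta=2^{-O(b)}$ therefore meets the hypothesis of Lemma 6.1. By Lemmas 3.2 and 4.1, the work outside *halve* takes $\tilde O(mb)$ time. Lemma 5.2 accounts for the $T$ calls of *halve*. □

An optimal integer flow for a short problem with $k$ arcs can be found in $k\log^{O(1)}k$ expected time by a Las Vegas algorithm [22, Theorem 2.1], and in $k^{1+o(1)}$ time deterministically [4]. Loops and parallel arcs can be subdivided if necessary. We obtain the following result.

THEOREM 6.3. *A minimum cost flow problem with integer data can be solved exactly by a Las Vegas algorithm in $\tilde O(m\log(mUC))=\tilde O(mb)$ expected time, and deterministically in $m^{1+o(1)}b\log^{O(1)}b$ time.*

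## 7. Bounds for linear programming.

For a general linear program, the description of $W$ itself contains long numbers, so *truncate* must shorten it as well. We represent a subspace as $W=\ker A$, where $A$ has full row rank. In a call with input $(x,s)$, let $D$ be the diagonal matrix of powers of two with $D_{ii}\le x_i<2D_{ii}$. Then $\mu/4\le D_{ii}s_i\le2\mu$.

We use the backward stability of Householder factorization [11, § 19.3]. Given a matrix $M$ of full column rank with at most $N$ rows, it performs $O(N^3)$ operations on $p$-bit numbers. It returns a matrix within $N^{O(1)}2^{-p}$ of an orthonormal basis for the range of some $M+\Delta M$, where $\|\Delta M\|_2\le N^{O(1)}2^{-p}\|M\|_2$. If $M$ has condition number $\kappa$, the angle between the ranges of $M$ and $M+\Delta M$ is at most $\kappa N^{O(1)}2^{-p}$. An orthonormal basis for the range of $M$ can therefore be approximated within $2^{-k}$ using $p=k+O(\log(\kappa N))$ bits.

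LEMMA 7.1. *Suppose that in the outermost call, of width $q$, the matrix $A$ has $O(q)$-bit entries and $AD$ has condition number $2^{O(q)}$. Then truncate and project can be implemented so that the same holds in every call, for its own width $q$, and so that they take $\tilde O(N^3q)$ time in that call.*

*Proof.* By the preceding paragraph, we can compute in $\tilde O(N^3q)$ time a matrix $\hat Q$ within any desired $\delta=2^{-O(q)}$ of a matrix $Q$ whose rows are an orthonormal basis for the row space of $AD$.

For *project*, let
$$\Pi=D(I-Q^{\mathsf T}Q)D^{-1},\qquad \Pi'=D^{-1}Q^{\mathsf T}QD.$$
These are projections onto $W$ and $W^\perp$, of norms at most $2\sqrt N$ and $8\sqrt N$. Replacing $Q$ by $\hat Q$ evaluates them to the required accuracy.

For *truncate*, take $\delta=\varepsilon/P$, with $\hat Q$ rounded to $O(\log(N/\varepsilon))$ bits, and let $\tilde W=\ker(\hat QD^{-1})$. If $w\in\tilde W$, the Euclidean distance from $D^{-1}w$ to $\ker Q$ is $\|QD^{-1}w\|_2\le\delta\|D^{-1}w\|_2$. If $w\in\tilde W^\perp$, then $Dw=\hat Q^{\mathsf T}\lambda$ for some $\lambda$, and its distance from the row space of $Q$ is at most $\delta\|\lambda\|_2\le2\delta\|Dw\|_2$. Passing to the weighted maximum norms costs a factor of at most $8\sqrt N$. This proves (2).

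A child call has matrix $\hat QD^{-1}$ and its own diagonal matrix $D'$. By Lemma 2.1, the diagonal entries of $D^{-1}D'$ lie between $2^{-T}/(4P)$ and $4P$, where $T$ is the parameter of the parent. The singular values of $\hat Q$ lie in $[1/2,2]$. Thus $\hat QD^{-1}D'$ has condition number $2^{O(T+\log N)}$, with an absolute constant in the exponent, as required. □

LEMMA 7.2. *With this representation, halve can be performed in $\tilde O(N^3)$ time.*

*Proof.* We use the standard short-step method [18]. Rescale the coordinates by the matrix $D$ used in *truncate*, and rescale $s$ so that $\mu=1$. All entries of $x$ and $s$ are now $\Theta(1)$, and the matrix $A$ has singular values in $[1/2,2]$.

Divide the segment from $xs$ to $\frac12\mathbf 1$ by *targets* $t^0,\ldots,t^K$, where $K=O(\sqrt N)$ and $\|t^{k+1}-t^k\|_2\le1/100$. We maintain $\|xs-t^k\|_2\le1/100$. To pass to the next target, solve
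$$s\,\Delta x+x\,\Delta s=t^{k+1}-xs,\qquad \Delta x\in W,\quad \Delta s\in W^\perp,$$
and add $(\Delta x,\Delta s)$ to $(x,s)$. The vectors $g=\Delta x\sqrt{s/x}$ and $h=\Delta s\sqrt{x/s}$ are orthogonal, and their sum is $(t^{k+1}-xs)/\sqrt{xs}$. Since $xs\ge0.49$, we have $\|g\|_2^2+\|h\|_2^2<1/1200$. Each coordinate therefore changes by less than five percent. The new error is $\|gh\|_2<1/2400$.

Carry out each step with absolute error $N^{-c}$, for a large constant $c$. The iterate then stays within $KN^{-c}$ of the equivalent pair obtained by adding the exact directions. By induction, that pair is positive and its products lie in $[1/3,3]$. By (1), its entries lie between $\Omega(1/N)$ and $O(N)$. For large $c$, the rounding errors thus preserve the invariant, and the last iterate meets the specification of *halve*.

Each step requires solving a system with the matrix $M=A\operatorname{diag}(x/s)A^{\mathsf T}$, whose eigenvalues lie between $N^{-O(1)}$ and $N^{O(1)}$. After scaling $M$ to have norm at most one, we can approximate its inverse by the first $O(\log N)$ factors of $\prod_{j\ge0}\bigl(I+(I-M)^{2^j}\bigr)$. Repeated squaring magnifies rounding errors by $N^{O(1)}$ in all, so $O(\log N)$ bits suffice. With fast matrix multiplication [7], a step takes $\tilde O(N^{2.38})$ time. The $K$ steps together take $\tilde O(N^3)$ time. □

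We obtain a starting pair from the self-dual embedding [18], [23], and we finish by identifying the optimal face, as in [15].

THEOREM 7.3. *Consider the program $\max\{c\cdot\xi: M\xi\le d,\ \xi\ge0\}$, where $M$ has at most $n$ rows and $n$ columns and all data are integers of at most $b$ bits. In $\tilde O(n^4b)$ deterministic time one can find an exact optimal solution, or determine that the program is infeasible, or determine that it is unbounded.*

*Proof.* Define the skew-symmetric matrices
$$S_0=\begin{pmatrix}0&-M&d\\ M^{\mathsf T}&0&-c\\ -d^{\mathsf T}&c^{\mathsf T}&0\end{pmatrix},\qquad S=\begin{pmatrix}S_0&r\\-r^{\mathsf T}&0\end{pmatrix},\quad\text{where } r=\mathbf 1-S_0\mathbf 1 .$$
By duality, the program has an optimal solution if and only if some nonnegative vector $(\lambda,\xi,\tau)$ with $\tau>0$ satisfies $S_0(\lambda,\xi,\tau)\ge0$. In that case $\xi/\tau$ is optimal.

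Let $k$ be the order of $S$, and let $e=(0,\ldots,0,k)$, so that $S\mathbf 1+e=\mathbf 1$. Put $N=2k$, $A=(S\ \ {-I})$, and $W=\ker A$. Then
$$\mathbf 1+W=\{(v,Sv+e)\},\qquad \mathbf 1+W^\perp=\{(Sv+e,v)\},$$
where $v$ ranges over $\mathbb R^k$. The nonnegative points of these two sets are the feasible solutions of an auxiliary program and its dual. The points $(0,e)$ and $(e,0)$ are complementary. Hence the optimal primal points are the feasible ones in which the last entry of $v$ is zero. Their remaining entries of $v$ solve the homogeneous system above. Conversely, a small positive multiple of any solution of that system gives an optimal point. It therefore suffices to find an optimal point of the auxiliary program with maximal support $B$.

Let $L=N(b+\log N)$. By (1), applied with the pair $(\mathbf 1,\mathbf 1)$, both optimal sets are bounded. By Cramer's rule, the nonzero entries of their vertices are at least $2^{-O(L)}$. By strict complementarity, each $i\in B$ is positive at an optimal primal vertex, and each $i\notin B$ is positive at an optimal dual vertex.

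Apply *advance* to $(\mathbf 1,\mathbf 1)$ with $\mu=1$ and $\eta=2^{-T}$, where $T=O(L)$ is a sufficiently large power of two. The singular values of $A$ lie between 1 and $2^{O(L)}$, so Lemma 7.1 applies. By Lemmas 3.2, 7.1, and 7.2, the call takes $\tilde O(N^3L)$ time.

Let $(x^*,s^*)$ be the exact result. For any optimal $\bar x$ and $\bar s$, identity (1) gives
$$\bar x\cdot s^*+x^*\cdot\bar s=x^*\cdot s^*\le2N2^{-T}.$$
For $i\in B$ it follows that $s^*_i\le2^{O(L)-T}$, and then by balance that $x^*_i\ge2^{-O(L)}$. For $i\notin B$ the same bounds hold with $x^*$ and $s^*$ exchanged. The constants here do not depend on $T$. Thus the returned pair $(x',s')$ identifies $B$ as $\{i:x'_i>s'_i\}$.

Let $A_B$ consist of the columns of $A$ in $B$. The residual $g=A_Bx'_B+e$ has norm at most $2^{O(L)-T}$. The system $A_Bw=g$ is consistent, because there is a feasible point supported on $B$. By Cramer's rule, a basic solution $w$ also has norm at most $2^{O(L)-T}$. Fraction-free elimination [2] finds one with $O(N^3)$ operations on $O(L)$-bit integers. The vector that equals $x'_B-w$ on $B$ and zero elsewhere is feasible and is positive on $B$. It is optimal, since the optimal dual points vanish on $B$.

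If the coordinate $\tau$ belongs to $B$, we output $\xi/\tau$. Otherwise the original program has no optimal solution, and a second run with $c=0$ tells whether it is infeasible or unbounded. The total time is $\tilde O(N^3L)=\tilde O(n^4b)$. □

## 8. Remarks.

Our bounds depend on the length of the longest number. If a few numbers are very long and the rest are short, the input is much smaller than $mb$ bits. We do not know whether minimum cost flows can be found in time nearly linear in the sum of the lengths. Nor have we removed the polylogarithmic factors from the term that depends on $b$, as was done for maximum flows in [1].

Theorem 6.2 uses the algorithm for short problems only through its input and output. Any improvement for polynomially bounded data therefore carries over to long data, up to the polylogarithmic overhead of the reduction.

The algorithm of § 7 is not strongly polynomial, since its number of arithmetic operations grows with $b$. A strongly polynomial algorithm whose intermediate numbers had $n^{O(1)}b$ bits would run in $n^{O(1)}\tilde O(b)$ time. Theorem 7.3 shows that this consequence holds whether or not such an algorithm exists. We have not tried to minimize the exponent of $n$. The natural target is $\tilde O(n^\omega L)$ bit operations, where $\omega$ is the exponent of matrix multiplication.

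## REFERENCES

[1] R. K. AHUJA, J. B. ORLIN, AND R. E. TARJAN, *Improved time bounds for the maximum flow problem*, SIAM J. Comput., 18 (1989), pp. 939–954.

[2] E. H. BAREISS, *Sylvester's identity and multistep integer-preserving Gaussian elimination*, Math. Comp., 22 (1968), pp. 565–578.

[3] R. BECKER, A. KARRENBAUER, AND K. MEHLHORN, *An integer interior point method for min-cost flow using arc contractions and deletions*, arXiv:1612.04689, 2016.

[4] J. VAN DEN BRAND, L. CHEN, R. KYNG, Y. P. LIU, R. PENG, M. PROBST GUTENBERG, S. SACHDEVA, AND A. SIDFORD, *A deterministic almost-linear time algorithm for minimum-cost flow*, in Proc. 64th IEEE Symp. on Foundations of Computer Science, 2023.

[5] L. CHEN, R. KYNG, Y. P. LIU, R. PENG, M. PROBST GUTENBERG, AND S. SACHDEVA, *Maximum flow and minimum-cost flow in almost-linear time*, in Proc. 63rd IEEE Symp. on Foundations of Computer Science, 2022; arXiv:2203.00671.

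[6] M. B. COHEN, Y. T. LEE, AND Z. SONG, *Solving linear programs in the current matrix multiplication time*, J. Assoc. Comput. Mach., 68 (2021).

[7] D. COPPERSMITH AND S. WINOGRAD, *Matrix multiplication via arithmetic progressions*, J. Symbolic Comput., 9 (1990), pp. 251–280.

[8] S. I. DAITCH AND D. A. SPIELMAN, *Faster approximate lossy generalized flow via interior point algorithms*, in Proc. 40th ACM Symp. on Theory of Computing, 2008.

[9] M. GHADIRI, R. PENG, AND S. S. VEMPALA, *The bit complexity of efficient continuous optimization*, in Proc. 64th IEEE Symp. on Foundations of Computer Science, 2023.

[10] A. GLEIXNER AND D. E. STEFFY, *Linear programming using limited-precision oracles*, Math. Programming, 183 (2020), pp. 525–554.

[11] N. J. HIGHAM, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, PA, 2002.

[12] D. S. HOCHBAUM AND J. G. SHANTHIKUMAR, *Convex separable optimization is not much harder than linear optimization*, J. Assoc. Comput. Mach., 37 (1990), pp. 843–862.

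[13] N. KARMARKAR, *A new polynomial-time algorithm for linear programming*, Combinatorica, 4 (1984), pp. 373–395.

[14] N. MEGIDDO, *Linear programming in linear time when the dimension is fixed*, J. Assoc. Comput. Mach., 31 (1984), pp. 114–127.

[15] S. MEHROTRA AND Y. YE, *Finding an interior point in the optimal face of linear programs*, Math. Programming, 62 (1993), pp. 497–515.

[16] A. NOVOCIN, D. STEHLÉ, AND G. VILLARD, *An LLL-reduction algorithm with quasi-linear time complexity*, in Proc. 43rd ACM Symp. on Theory of Computing, 2011.

[17] J. B. ORLIN, *A faster strongly polynomial minimum cost flow algorithm*, Oper. Res., 41 (1993), pp. 338–350.

[18] C. ROOS, T. TERLAKY, AND J.-PH. VIAL, *Theory and Algorithms for Linear Optimization: An Interior Point Approach*, Wiley, Chichester, 1997.

[19] A. SCHÖNHAGE, *Schnelle Berechnung von Kettenbruchentwicklungen*, Acta Inform., 1 (1971), pp. 139–144.

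[20] É. TARDOS, *A strongly polynomial algorithm to solve combinatorial linear programs*, Oper. Res., 34 (1986), pp. 250–256.

[21] S. A. VAVASIS AND Y. YE, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Programming, 74 (1996), pp. 79–120.

[22] A. WICE, *Maximum flow and minimum-cost flow in near-linear time*, arXiv:2612.21496, 2026.

[23] Y. YE, M. J. TODD, AND S. MIZUNO, *An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm*, Math. Oper. Res., 19 (1994), pp. 53–67.
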